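\documentclass[11pt]{article}

\usepackage{amsmath, amsthm, amssymb, amsfonts}
\usepackage{a4wide}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\NP}{\mathsf{NP}}
\newcommand{\PPAD}{\mathsf{PPAD}}
\newcommand{\FPNP}{\mathsf{FP}^{\mathsf{NP}}}
\newcommand{\PPADNP}{\mathsf{PPAD}^{\mathsf{NP}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\out}{\mathsf{out}}

\title{Finding an efficient and envy-free lottery is $\PPADNP$-complete for budget-additive, 2-additive and $\max$-utility functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For indivisible resources there is always a lottery over allocations that is Pareto-efficient and envy-free in expectation. We determine the complexity of finding one, for integer utility functions that can be evaluated in polynomial time:
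\begin{itemize}
\item The problem is $\PPADNP$-complete. With numbers written in binary, it is already hard for three agents with budget-additive utility functions, and for three agents with monotone submodular 2-additive ones. For two agents it is in $\FPNP$.
\item It is also $\PPADNP$-complete for an unbounded number of agents with $\max$-utility functions whose demands have size at most two, even if the utilities are polynomially bounded and an inverse polynomial error is allowed.
\item If only the allocation that is drawn has to be Pareto-efficient, then polynomially many weighted welfare maximizations suffice. This variant is in $\FPNP$, and it takes polynomial time for gross substitutes.
\end{itemize}
Thus, unless $\PPADNP \subseteq \FPNP$, no polynomial time algorithm finds efficient and envy-free lotteries, even with an oracle for integer programming.
\end{abstract}

\section{Introduction}

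Suppose that indivisible resources are to be divided so that the outcome is Pareto-efficient and no agent envies another. This may be impossible, and it is hard to tell when it is. Answering a question of Bouveret and Lang \cite{BL}, de Keijzer \cite{dK} proved that the existence problem is $\Sigma_2^p$-complete for additive utility functions. Bu and Tao \cite{BT} recently extended this to a constant number of agents, and separately to three item values. A solver for $\NP$-complete problems can handle either requirement alone, but presumably not both together.

The standard remedy is to draw the allocation at random and to compare expected utilities. For additive utilities this removes the difficulty, because a market equilibrium with equal incomes gives an efficient and envy-free lottery in polynomial time \cite{DPSV}. Cole and Tao \cite{CT} proved that such a lottery exists for all utility functions. That leaves two questions:

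\begin{enumerate}
\item How hard is it to find the lottery when the utilities are given in a compact language? In particular, does randomization bring the problem within reach of an $\NP$-oracle?
\item Does the problem get easier if we only ask that the allocation that is drawn be efficient?
\end{enumerate}

Formal definitions follow in section \ref{preliminaries}. Familiarity with oracle classes, Sperner's lemma and linear programming is assumed.

The closest earlier work concerns the first question. Caragiannis, Hansen and Rathi \cite{CHR} place the problem in $\PPAD$, and solve it in polynomial time for a constant number of agents. They assume that the input lists all admissible partitions of the resources, and for a compact language this list is exponentially long. Tr\"obst and Vazirani \cite{TV} prove $\PPAD$-hardness for matching markets, where each agent gets one resource. Cole and Tao \cite{CT} prove an exponential communication bound for two submodular agents, which comes from efficiency alone. Efficiency alone also gives $\NP$-hardness. None of these lower bounds excludes a polynomial time algorithm with an $\NP$-oracle, since such an oracle solves every problem in $\PPAD$.

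We show that the problem is complete for $\PPADNP$, the analogue of $\PPAD$ at the second level of the polynomial hierarchy. Membership is proved in section \ref{section:membership}. Hardness is proved in section \ref{section:hardness}, for three budget-additive agents, for three 2-additive agents, and for $\max$-utility functions with demands on single resources and pairs. The first two cases use large numbers and exact solutions. The third uses many agents and small numbers, and it tolerates an inverse polynomial error. These cases border on easier ones: the problem is in $\FPNP$ for two agents, takes polynomial time for 1-additive utilities, and is in $\PPAD$ for demands on single resources.

The answer to the second question is yes, unless $\PPADNP \subseteq \FPNP$. In section \ref{section:expost} we reduce that variant to weighted welfare maximization, for arbitrary utility functions and any number of agents. Interestingly, the method is borrowed from the computation of correlated equilibria \cite{HS,PR,JL}. We start with this result because it is the shortest.

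\section{Envy-free lotteries over Pareto-efficient allocations}\label{section:expost}

\subsection{Preliminaries}\label{preliminaries}

\begin{definition}[Resource allocation setting]
A setting consists of agents $1,\ldots,n$ with $n \geq 2$, a finite set $\mathcal{O}$ of resources, and utility functions $u_i : 2^{\mathcal{O}} \to \{0,\ldots,V\}$, where $V \geq 2$. Numbers are written in binary, and each $u_i$ can be evaluated in polynomial time from its description. An \emph{allocation} is a tuple $A = (A_1,\ldots,A_n)$ of disjoint subsets of $\mathcal{O}$. We write
\[
u(A) = (u_1(A_1),\ldots,u_n(A_n)), \qquad e_{ij}(A) = u_i(A_j) - u_i(A_i),
\]
and we call $e_{ij}(A)$ the \emph{envy} of $i$ towards $j$.
\end{definition}

Our hardness results use the following three languages.

\begin{definition}[Budget-additive, 2-additive and $\max$-utility functions]
A \emph{budget-additive} function has the form $u(S) = \min\{\kappa, \sum_{o \in S} \alpha_o\}$, with a cap $\kappa$ and coefficients $\alpha_o \geq 0$. A \emph{2-additive} function has the form $u(S) = \sum_{T \subseteq S,\, 1 \leq |T| \leq 2} \alpha_T$. A \emph{$\max$-utility} function is given by a list of bundles, called \emph{demands}, with a value for each. Here $u(S)$ is the highest value of a demand contained in $S$, or $0$ if there is none. Demands of size one are called \emph{atomic}.
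\end{definition}

\begin{definition}[Lotteries]
A \emph{lottery} is a list of allocations with rational probabilities. It is \emph{envy-free} if $\E\, e_{ij}(A) \leq 0$ for all $i,j$. It is \emph{efficient} if no lottery gives every agent at least the same expected utility and some agent more. An \emph{EEF lottery} has both properties.

A lottery is \emph{$\eta$-EEF} if all expected envies are at most $\eta$, and no lottery that is at least as good for every agent raises the sum of the expected utilities by more than $\eta$.
\end{definition}

\begin{definition}[EEF-LOTTERY and EXPOST-LOTTERY]
The input of both problems is a setting. EEF-LOTTERY asks for an EEF lottery. EXPOST-LOTTERY asks for an envy-free lottery in which every allocation is Pareto-efficient, that is, not dominated by another allocation.
\end{definition}

\begin{definition}[WELFARE]
Given a setting and a vector $w$ of positive rational weights, find an allocation that maximizes $w \cdot u(A)$. Such an allocation is called \emph{$w$-optimal}.
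\end{definition}

WELFARE is in $\FPNP$ by binary search. We fix a deterministic procedure for it and denote its output by $\opt(w)$. Any lottery whose allocations are all $w$-optimal for one positive $w$ is efficient. Moreover, passing bundles along a cycle cannot improve a $w$-optimal allocation $A$. So for every directed cycle $Z$ of distinct agents,
\begin{equation}\label{cycle}
\sum_{(i,j) \in Z} w_i\, e_{ij}(A) \leq 0 .
\end{equation}

The last definition is that of $\PPAD$ \cite{Pap} with an $\NP$-oracle added. See \cite{KKMP} for total search problems at this level of the hierarchy.

\begin{definition}[$\PPADNP$]\label{def:ppad}
A search problem is in $\PPADNP$ if every instance determines a directed graph on the bit strings of some polynomial length, such that:
\begin{itemize}
\item all indegrees and outdegrees are at most one, and $0\cdots0$ is the first vertex of a path;
\item the successor and the predecessor of a vertex can be computed in $\FPNP$;
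\item from any other end of a path, a solution can be computed in $\FPNP$.
\end{itemize}
Isolated vertices do not count as paths. All our hardness results are for polynomial time many-one reductions that use no oracle.
\end{definition}

Clearly $\FPNP \subseteq \PPADNP$. Whether the converse holds is open, but a standard adversary argument shows that it fails relative to an oracle.\footnote{Let the oracle be an injection $f$ from the nonzero strings of length $k$ to all strings of length $k$. The edges $f(x) \to x$ lead from $0\cdots0$ to the one string outside the range of $f$, and $\NP$-queries can invert $f$. So finding that string is in $\PPADNP$ relative to $f$. Against an $\FPNP$ machine, maintain a partial injection. Answer a query with yes if some injection extending it makes the query true, and then fix the polynomially many values that a witness reads. Otherwise answer no. At the end, put the machine's output into the range.}

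\subsection{An algorithm for EXPOST-LOTTERY}

Consider the following system in variables $\lambda_{ij}$, $i \neq j$:
\begin{equation}\label{dual}
\lambda_{ij} \geq 1 \ \text{ for all } i \neq j, \qquad \sum_{i \neq j} \lambda_{ij}\, e_{ij}(A) \geq 1 \ \text{ for all Pareto-efficient } A .
\end{equation}
It will turn out to be infeasible. As in \cite{PR,JL}, we run the ellipsoid method on it anyway and collect the violated constraints. The use of a stationary distribution comes from \cite{HS,PR}.

\begin{center}
\begin{tabular}{|rp{0.8\textwidth}|} \hline
 & \textbf{Algorithm A:} \\
\textbf{Input:} & A resource allocation setting. \\
\textbf{Output:} & An envy-free lottery over Pareto-efficient allocations. \\
\textbf{1.} & Set $\mathcal{L} := \varnothing$. Test (\ref{dual}) for feasibility with the ellipsoid method. At a point $\lambda$ with some $\lambda_{ij} < 1$, return that constraint. At any other point: \\
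 & (a) Compute the positive vector $\pi$ with sum $1$ that satisfies $\sum_{j \neq i} \pi_i \lambda_{ij} = \sum_{j \neq i} \pi_j \lambda_{ji}$ for all $i$. \\
 & (b) Set $A := \opt(1/\pi_1,\ldots,1/\pi_n)$. If $A$ is envy-free, output it and stop. Otherwise add $A$ to $\mathcal{L}$ and return the constraint of $A$. \\
\textbf{2.} & Find an envy-free lottery on $\mathcal{L}$ by linear programming. \\
\hline
\end{tabular}
\end{center}

\begin{theorem}\label{thm:expost}
Algorithm A solves EXPOST-LOTTERY in polynomial time, given an oracle for WELFARE.
\end{theorem}

\begin{proof}
The vector $\pi$ is the stationary distribution of the Markov chain with positive transition rates $\lambda_{ij}$. It is unique and positive, and Gaussian elimination finds it. The numbers $\pi_i \lambda_{ij}$ form a circulation, which is a nonnegative combination of directed cycles. Put $w_i = 1/\pi_i$. Adding up (\ref{cycle}) over these cycles gives
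\[
\sum_{i \neq j} \lambda_{ij}\, e_{ij}(A) = \sum_{i \neq j} (\pi_i \lambda_{ij})\, w_i\, e_{ij}(A) \leq 0 .
\]
Since $A$ is Pareto-efficient, step 1 always finds a violated constraint of (\ref{dual}).

Emptiness of a polyhedron whose inequalities have polynomial encoding length can be decided in polynomial time with a separation oracle \cite[Theorem 6.4.1]{GLS}. So step 1 takes polynomial time. Unless it stops with an envy-free allocation, it reports infeasibility. The same run is valid for the subsystem that only has the allocations in $\mathcal{L}$, so this subsystem is infeasible too.

Suppose that step 2 has no solution. Then the convex hull of the vectors $(e_{ij}(A))_{i \neq j}$, $A \in \mathcal{L}$, misses the nonpositive orthant. Hence some $\lambda \geq 0$ has a positive inner product with all of these vectors. After a small perturbation and scaling, $\lambda$ satisfies the subsystem. This is a contradiction.
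\end{proof}

Welfare can be maximized in polynomial time for gross substitutes utility functions \cite{PL}. This class is closed under positive scaling and contains the $\max$-utility functions with atomic demands.

\begin{corollary}
EXPOST-LOTTERY is in $\FPNP$. For gross substitutes it can be solved in polynomial time.
\end{corollary}

In general the problem is $\NP$-hard: for two identical budget-additive agents whose cap is half the total value, any Pareto-efficient allocation decides PARTITION.

\section{An upper bound on the complexity of finding an efficient and envy-free lottery}\label{section:membership}

The allocations of algorithm A are optimal for different weight vectors, so their mixture need not be efficient. To obtain a common weight vector we look for a fixed point in the space of weights, as is done in \cite{CT,CHR}. Here the map has to be computed from WELFARE alone, and an approximate fixed point has to give an exact solution.

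\begin{theorem}\label{thm:membership}
EEF-LOTTERY is in $\PPADNP$. For two agents it is in $\FPNP$. For every class of settings in which WELFARE takes polynomial time, it is in $\PPAD$.
\end{theorem}

\begin{proof}
Put $K = (n+2)!\,V^{n+2}$, $\delta = 1/(4K)$, $G = 8nVK$ and $G' = (2V)^{n+1}G$. For $w \in [G,G']^n$, let $L(w)$ be the distribution of
\[
\opt(\lfloor w_1 + t \rfloor, \ldots, \lfloor w_n + t \rfloor), \qquad t \text{ uniform in } [0,1).
\]
This lottery has at most $n+1$ allocations, and the total variation distance between $L(w)$ and $L(w')$ is at most $\|w - w'\|_1$. Let $E_j(w)$ be the largest expected envy towards $j$ in $L(w)$. It is nonnegative because $e_{jj} = 0$, and it is Lipschitz in $w$ with constant $2V$. Rounding changes each weight by less than one, so
\begin{equation}\label{almost}
w \cdot (u(A') - u(A)) \leq nV \quad \text{for all $A$ in $L(w)$ and all allocations $A'$.}
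\end{equation}
We need three facts.
\begin{enumerate}
\item \emph{There is no cycle of agents along which all expected envies in $L(w)$ are at least $\delta$.} Otherwise, passing the bundles along the cycle would raise the expectation of $w \cdot u$ by at least $G\delta = 2nV$, contrary to (\ref{almost}).

\item \emph{If $i$ has positive expected envy towards $j$ in $L(w)$, then $w_i \leq 2Vw_j$.} Indeed, $e_{ij}(A) \geq 1$ for some $A = \opt(w')$ in $L(w)$. Inequality (\ref{cycle}) for the cycle on $i$ and $j$ gives $w'_i \leq Vw'_j$. So $w_i \leq V(w_j+1)+1 \leq 2Vw_j$.

\item \emph{If $E_j(w) \leq 3\delta$ for all $j$, then an EEF lottery can be computed from $L(w)$ in polynomial time.} Consider two linear programs that minimize a variable $t \geq 0$. The first asks for probabilities on the allocations of $L(w)$ that make all expected envies at most $t$. The second asks for weights $\omega_i \geq 1$ with $\omega \cdot (u(A') - u(A)) \leq t$ for all $A$ in $L(w)$ and all $A'$. Both have at most $n+2$ variables and integer data bounded by $V$, and both attain their optimum at a vertex. By Cramer's rule each optimum is $0$ or at least $1/K$. The first is at most $3\delta$. The second is at most $nV/G$, by (\ref{almost}) with $\omega = w/G$. So both are $0$. Solving the first program gives an envy-free lottery, and the second program, which we need not solve, shows that it is efficient.
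\end{enumerate}

Let $\Gamma_j(w)$ be the point of $[G,G']$ nearest to $w_j + 2\delta - E_j(w)$. Finding a $\delta$-approximate fixed point of a polynomial time computable Lipschitz map from a cube to itself is in $\PPAD$, when $\delta$ and the Lipschitz constant are written in binary \cite[Proposition 2.2]{EY}. The reduction only evaluates the map. Hence finding $w$ with $\|\Gamma(w) - w\|_\infty \leq \delta$ is in $\PPADNP$, and it is in $\PPAD$ if WELFARE takes polynomial time. Such a $w$ satisfies
\[
w_j \leq G' - 1 \ \Rightarrow\ E_j(w) \geq \delta, \qquad\qquad w_j \geq G + 1 \ \Rightarrow\ E_j(w) \leq 3\delta .
\]
Suppose that some agent has weight below $G+1$. Then he is envied by at least $\delta$, and by fact 2 the envious agent has at most $2V$ times his weight. Since $(2V)^n(G+1) \leq G'-1$, we can repeat this step $n$ times. Some agent then occurs twice, contrary to fact 1. So all weights are at least $G+1$, and fact 3 applies.

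For two agents, fact 2 gives $E_1(G,G') = 0$ and $E_2(G',G) = 0$. Bisection on the segment between these two points finds $w$ with $|E_1(w) - E_2(w)| \leq \delta$ in polynomially many steps. By fact 1 one of the two values is below $\delta$, so fact 3 applies again.
\end{proof}

\section{Complexity of finding an efficient and envy-free lottery for budget-additive, 2-additive and $\max$-utility}\label{section:hardness}

\begin{theorem}\label{thm:main}
EEF-LOTTERY is $\PPADNP$-complete in each of the following cases:
\begin{enumerate}
\item There are three agents, with budget-additive utility functions that have the same cap.
\item There are three agents, with monotone submodular 2-additive utility functions.
\item The agents have $\max$-utility functions with demands of size at most two, and $V$ is bounded by a polynomial in the number of agents. In this case it is $\PPADNP$-hard even to find a $(1/V)$-EEF lottery.
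\end{enumerate}
\end{theorem}

Membership is theorem \ref{thm:membership}. We first outline the hardness proof. An efficient lottery maximizes welfare for some weights, and these weights will select a small cell in a large coloured simplex. Colours depend on answers to $\NP$-queries. An allocation contains claimed answers, and efficiency forces the claims to be true. In an allocation of colour $i$, agent $i$ envies agent $i+1$, and this envy can only be averaged away if all colours occur. The main difficulty is that we do not control the weights. For unequal weights, a lottery might remove the envy by making a very valuable transfer with a tiny probability. We arrange that efficient transfers can only go in the direction that increases the envy.

Lemma \ref{lem:sperner} provides the coloured simplex. Definition \ref{def:encoding} lists what we need from a setting, and lemma \ref{lem:key} shows that this suffices. Lemmas \ref{lem:three} and \ref{lem:pairs} construct the settings.

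\subsection{A Sperner problem with scores}

Let $\Delta(n,N) = \{x \in \mathbb{Z}_{\geq 0}^n : \sum_i x_i = N\}$. A set of integer vectors is \emph{tight} if any two of them differ by at most $1$ in each coordinate.

\begin{definition}[SCORED-SPERNER]
An instance consists of integers $n \geq 3$ and $N, B \geq 1$, and a Boolean circuit. The input of the circuit is a \emph{pair} $z = (x,y)$, where $x \in \Delta(n,N)$ and $y$ is a bit string of fixed length. The output is a \emph{colour} $\chi(z) \in \{1,\ldots,n\}$ and a \emph{score} $b(z) \in \{0,\ldots,B\}$. A pair is \emph{best} if no pair with the same $x$ has a higher score. It is promised that $x_{\chi(z)} > 0$ for best pairs. A \emph{solution} is a set of best pairs in which all $n$ colours occur and whose points $x$ form a tight set.
\end{definition}

We use the reduction of Chen and Deng \cite{CD} to the two-dimensional Sperner problem. From a graph on $\{0,1\}^k$ as in definition \ref{def:ppad}, it produces a 3-colouring of $\Delta(3,N_0)$, where $N_0 = 2^{O(k)}$ depends only on $k$. Colour $i$ is used only where $x_i > 0$, and every three-coloured small triangle of the standard triangulation yields an end of a path other than $0\cdots0$. The colours and this vertex are computed in polynomial time, with calls to the successor and predecessor functions. For us they are therefore computable in $\FPNP$.

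\begin{lemma}\label{lem:sperner}
Fix a problem in $\PPADNP$. From an instance $I$ one can compute in polynomial time a SCORED-SPERNER instance and a Boolean circuit $\out$ on its pairs, such that on every solution $\out$ is constant and its value solves $I$. One can require either (a) that $n = 3$, or (b) that $B = 1$ and that $n$ and $N$ are polynomially bounded.
\end{lemma}

The proof uses the sign labellings of \cite{DSZ,DFHM}. The score in (a) is Krentel's \cite{Kre}. Part (b) adapts the snake embedding of \cite{CDT} and the sampling technique of \cite{DGP,CDT}.

\begin{proof}
A \emph{labelling} of $\{0,\ldots,M\}^d$ gives each point $p$ signs $\lambda_1(p),\ldots,\lambda_d(p)$, where $\lambda_j(p) = +$ if $p_j = 0$ and $\lambda_j(p) = -$ if $p_j = M$. A tight set is \emph{covering} if every $\lambda_j$ takes both signs on it. We assume that oracle machines are clocked and make a fixed number of SAT-queries, whatever answers they receive.

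\paragraph{A labelling of a square.}
Take the colouring of Chen and Deng for $I$. For a real point $x$ of the large triangle, let $\beta_i(x)$ be the total barycentric weight of the corners of colour $i$ in a small triangle containing $x$. Then $|\beta_i(x) - \beta_i(x')| \leq \|x - x'\|_1$, and $\beta_i(x) = 0$ if $x_i = 0$. Let $M = 2^\ell - 1$ with $\ell$ minimal such that $M \geq 100N_0$. For $p \in \{0,\ldots,M\}^2$ write $p = M(s,t)$ and put
\[
\xi(p) = N_0\,\big(s,\ (1-s)t,\ (1-s)(1-t)\big).
\]
Evaluate the $\beta_i$ at $\xi(p)$. Let $\lambda_1(p) = +$ iff $\beta_1 < 1/3$, and let $\lambda_2(p) = +$ iff $\beta_2 < \beta_3$ or $p_2 = 0$. This is a labelling, and $\lambda_2(p) = +$ implies $\beta_2 \leq \beta_3$.

The image under $\xi$ of a covering set has $\ell_1$-diameter at most $4N_0/M \leq 0.04$. On its convex hull we thus have $|\beta_1 - 1/3| \leq 0.04$ and $|\beta_2 - \beta_3| \leq 0.08$, so all three $\beta_i$ are positive. Hence the hull lies in the interior of a single three-coloured triangle.

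Let $F(p)$ consist of $\lambda_1(p)$, $\lambda_2(p)$ and the solution of $I$ given by the three-coloured triangle with $\xi(p)$ in its interior, or a default string if there is no such triangle. Then $F$ is in $\FPNP$. On every covering set, its third component is constant and solves $I$.

\paragraph{Proof of (a).}
Let $N = 2M$, and map $x \in \Delta(3,N)$ to $p = (\min\{x_1,M\}, \min\{x_2,M\})$. The string $y$ contains an answer and a truth assignment for each query in the computation of $F(p)$. The score is $0$ if some query answered with yes is not satisfied by its assignment. Otherwise it is $1$ plus the sequence of answers, read as a binary number with the first answer most significant. In a sequence of positive score, the first wrong answer can only be a no. So best pairs contain the true answers.

Compute $F(p)$ with the answers in $y$, and let $\out$ be its third component. The colour is $1$ if $\lambda_1 = -$. It is $2$ if $\lambda_1 = +$ and $\lambda_2 = -$, and it is $3$ otherwise. The boundary conditions of the labelling give the promise, and every solution maps to a covering set.

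\paragraph{Proof of (b).}
We construct a labelling of $\{0,\ldots,5\}^d$ in which each sign depends on at most one query. At every point $q$, each coordinate gets a \emph{preferred} sign. Its label is the preferred sign, except that it is $+$ at value $0$ and $-$ at value $5$. Consequently, a coordinate that prefers $+$ throughout a covering set has its values in $\{4,5\}$ there, and one that prefers $-$ throughout has its values in $\{0,1\}$. The coordinates and preferences are as follows.

\begin{itemize}
\item There are two \emph{counters} of $\ell$ coordinates each. For a counter $(q_1,\ldots,q_\ell)$ put $X_0 = 0$ and
\[
X_t = \begin{cases} X_{t-1} & \text{if } q_t \leq 2, \\ 2^t - 1 - X_{t-1} & \text{if } q_t \geq 3. \end{cases}
\]
The values $X_\ell$ of the two counters form a point $p = p(q)$ of the square.

\item For $k = 0,\ldots,4$, the \emph{$k$-th block} of $p$ is $(\lfloor (p_1+k)/5 \rfloor, \lfloor (p_2+k)/5 \rfloor)$. Machine $k$ receives this block and computes $F$ on all of the at most $25$ points that share it. Each query of each machine has an \emph{answer coordinate}. We run the machines without an oracle, reading a value of at least $3$ as yes and any other value as no. An answer coordinate prefers $+$ iff the formula that is asked at its place in this run is satisfiable.

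\item Each of the five runs proposes a value for $F(p)$. Let $\widetilde{F}(q)$ be the value proposed by at least three of them, or a default if there is none.

\item For counter $j \in \{1,2\}$, let $\sigma_\ell$ be the $j$-th sign in $\widetilde{F}(q)$. Let $\sigma_{t-1}$ be $\sigma_t$, $+$ or $-\sigma_t$, according as $q_t$ lies in $\{0,1\}$, $\{2,3\}$ or $\{4,5\}$. Coordinate $q_t$ prefers $\sigma_t$ if $X_{t-1} = 2^{t-1} - 1$. Otherwise it prefers $-$ if $q_t \leq 2$, and $+$ if $q_t \geq 3$.
\end{itemize}

Fix a covering set $Z$. We claim that if $\sigma_t = +$ throughout $Z$, then $X_t = 2^t - 1$ on $Z$, and if $\sigma_t = -$ throughout $Z$, then $X_t = 0$ on $Z$. This is trivial for $t = 0$, and we continue by induction.

Let $\sigma_t = +$ on $Z$. If $q_t \leq 3$ on all of $Z$, then $\sigma_{t-1} = +$ and $X_{t-1} = 2^{t-1}-1$. Then $q_t$ prefers $+$, so $q_t \geq 4$, a contradiction. By tightness, $q_t \geq 3$ on $Z$. So $q_t$ prefers $+$ and lies in $\{4,5\}$. It follows that $\sigma_{t-1} = -$, $X_{t-1} = 0$ and $X_t = 2^t - 1$.

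Let $\sigma_t = -$ on $Z$. If $q_t \geq 2$ on all of $Z$, then again $\sigma_{t-1} = +$. Then $q_t$ prefers $-$, so $q_t \leq 1$, a contradiction. Thus $q_t \leq 2$ on $Z$. So $q_t$ prefers $-$ and lies in $\{0,1\}$. It follows that $\sigma_{t-1} = -$ and $X_t = X_{t-1} = 0$. This proves the claim.

Next, each $X_t$ varies by at most $1$ on $Z$. This follows by induction unless $q_t$ takes both values $2$ and $3$. In that case $\sigma_{t-1} = +$ on $Z$, and the claim gives $X_t \in \{2^{t-1}-1, 2^{t-1}\}$. So $p(Z)$ is tight.

A unit change of $p_1$ or of $p_2$ affects only one of the five blocks. Hence at least three machines have the same input throughout $Z$. The first query of such a machine is constant on $Z$, so its answer coordinate has a constant preference and gives the true answer. Then the second query is constant and is answered correctly, and so on. Therefore $\widetilde{F}(q) = F(p(q))$ on $Z$. If the sign $\lambda_j$ were $+$ throughout $p(Z)$, the claim would give $p_j = M$, where $\lambda_j = -$. The sign $-$ is excluded in the same way. So $p(Z)$ is covering, and the third component of $\widetilde{F}$ is constant on $Z$ and solves $I$.

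It remains to pass to a simplex. Let $n = 2d$ and $N = 5d$. For $x \in \Delta(n,N)$ let $q = (\min\{x_1,5\},\ldots,\min\{x_d,5\})$, and let $j \leq d$ be the first index with $x_j + x_{d+j} \geq 5$. The score of $(x,y)$ is $1$ if $j$ is an answer coordinate and $y$ satisfies its formula, and $0$ otherwise. Compute the $j$-th label of $q$, using the score as the answer to the one query that may be needed. For best pairs this gives the true label. The colour is $j$ if the label is $-$, in which case $x_j > 0$. It is $d+j$ if the label is $+$, in which case $x_j < 5$ and so $x_{d+j} > 0$. Every solution maps to a covering set. We let $\out$ be the third component of $\widetilde{F}(q)$.
\end{proof}

\subsection{From lotteries to solutions of SCORED-SPERNER}

Fix a SCORED-SPERNER instance. From now on a setting has $n$ \emph{main agents}, numbered cyclically, and $r \geq 0$ \emph{auxiliary agents}. The indices $i$ and $j$ refer to main agents. Each construction will choose an integer $C \geq 1$ and a number $\gamma \leq 1/(8n)$ whose inverse is a positive integer. We put
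\begin{gather*}
D = 2nB + 1, \qquad R = 2nN/\gamma, \qquad \varphi(t) = D(Rt + t^2), \\
f_i(z) = 5n^2 + \varphi(N) - \varphi(x_i) + b(z), \qquad
\varepsilon_i(z) = \begin{cases} 2n-3 & \text{if } \chi(z) = i, \\ -2 & \text{otherwise,} \end{cases} \\
\Lambda = 100\,nC(r+1)/\gamma, \qquad H = \Lambda^4, \qquad \eta = \Lambda^{-4}.
\end{gather*}
In the allocation that represents $z$, agent $i$ will have utility $f_i(z)$ plus a constant, and envy $\varepsilon_i(z)$ towards $i+1$. The number $H$ is the value of a transfer: the receiver gains about $H$ and the giver loses about $(1+\gamma)H$.

\begin{definition}[Encoding]\label{def:encoding}
An \emph{encoding} consists of a setting, a number $u_0$, a function $g$ and a family $\mathcal{A}$ of allocations. Each $A \in \mathcal{A}$ has integer \emph{excesses} $s_1(A),\ldots,s_n(A)$ whose sum is at most $0$. We call $A \in \mathcal{A}$ \emph{served} if all auxiliary agents have utility $1$, and \emph{regular} if moreover all excesses are $0$. We require the following.
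\begin{description}
\item[(E1)] $g(1) = 1$ and $g(-1) = -1-\gamma$. Every excess $s$ that occurs satisfies $0 \leq g(s) \leq s$ if $s \geq 0$, and $g(s) \leq (1+\gamma)s$ if $s < 0$.
\item[(E2)] $|u_i(A_j) - u_0 - Hg(s_j(A))| \leq C$ for all $A \in \mathcal{A}$ and all $i,j$.
\item[(E3)] Auxiliary agents have utilities in $\{0,1\}$. If all excesses of $A$ are $0$, they all value $A_1$ at $1$.
\item[(E4)] For each pair $z$ there is a regular allocation $A^z$ with $u_i(A^z_i) = u_0 + f_i(z)$ for all $i$. For all $i \neq j$ there is a served allocation with $s_i = 1$, $s_j = -1$ and all other excesses $0$.
\item[(E5)] Regular allocations can be recognized in polynomial time. From a regular $A$ one can compute in polynomial time a pair $z = z(A)$ for which one of the following holds:
\begin{enumerate}
\item[(i)] $u_i(A_i) = u_0 + f_i(z)$ and $e_{i,i+1}(A) = \varepsilon_i(z)$ for all $i$;
\item[(ii)] $u_i(A_i) = u_0 + f_i(z) + \varepsilon_i(z)$ for all $i$;
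\item[(iii)] $u_i(A_i) \leq u_0 + f_i(z) + 2n$ for all $i$, and $u_i(A_i) \leq u_0$ for some $i$.
\end{enumerate}
\end{description}
\end{definition}

\begin{lemma}\label{lem:key}
In an encoding, let an $\eta$-EEF lottery have all its allocations in $\mathcal{A}$. Then it contains a set of regular allocations, of total probability greater than $1/2$, whose pairs $z(A)$ form a solution of the SCORED-SPERNER instance.
\end{lemma}

\begin{proof}
Consider the linear program that maximizes the total gain over all lotteries that leave no agent worse off. Its value is at most $\eta$. Adding $1$ to its optimal dual multipliers gives a vector $w$ of weights at least $1$, one for each main or auxiliary agent, such that the \emph{regret}
\[
\rho(A) = \max_{A'} w \cdot u(A') - w \cdot u(A) \geq 0
\]
satisfies $\E\rho \leq \eta$. This remains true when we scale $w$ down so that the smallest weight of a main agent is $1$. Let $W(A) = \sum_{i=1}^n w_i(u_i(A_i) - u_0)$. A served allocation gives each auxiliary agent his highest possible utility. Therefore
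\begin{equation}\label{regret}
\rho(A) \geq W(A') - W(A) \quad \text{for every served } A'.
\end{equation}
Since $W(A^z) \geq 0$, it follows from (E2) that
\begin{equation}\label{coarse}
\rho(A) \geq -\sum_i w_i \big(Hg(s_i(A)) + C\big) \quad \text{for every } A \in \mathcal{A}.
\end{equation}
An allocation of the lottery is \emph{good} if it is regular and its regret is below $1/2$. We show that the good allocations form the required set.

\paragraph{Step 1: the allocation drawn is almost always good.}
Let $P_i$ and $Q_i$ be the expectations of the positive and the negative part of $Hg(s_i(A))$. Put $m_i = P_i - Q_i$, $P = \sum_i P_i$ and $Q = \sum_i Q_i$. The excesses have sum at most $0$, so (E1) gives
\begin{equation}\label{loss}
(1+\gamma)P \leq Q .
\end{equation}
Taking expectations in (\ref{coarse}) shows that $m_j \geq -2C$ for some $j$. No expected envy towards this $j$ exceeds $\eta$, so (E2) gives $m_i \geq -5C$ for all $i$. Hence $\gamma P \leq Q - P \leq 5nC$, and
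\[
P \leq Q \leq \frac{10nC}{\gamma} = \frac{\Lambda}{10(r+1)} .
\]
Let $\mu$ be the probability that some excess is nonzero. In that event some excess is negative, so $\mu \leq Q/H \leq \Lambda^{-3}/(10(r+1))$. By (E3), an auxiliary agent has expected value at least $1 - \mu$ for the bundle of agent $1$. His own utility is therefore $0$ with probability at most $\mu + \eta$. With Markov's inequality for $\rho$, the probability $\nu$ of an allocation that is not good satisfies
\[
\nu \leq \mu + r(\mu + \eta) + 2\eta \leq \Lambda^{-3}.
\]

\paragraph{Step 2: the main agents have almost equal weights.}
Let $w^*$ be their largest weight, and suppose that $w^* > 1$. Apply (\ref{regret}) to a good $A$, and to the allocation from (E4) with excess $1$ for an agent of weight $w^*$ and excess $-1$ for an agent of weight $1$. By (E2),
\[
H(w^* - 1 - \gamma) \leq 2nCw^* + \tfrac12 \leq \tfrac12 \Lambda w^* .
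\]
This gives $w^* \leq 2$, and then
\begin{equation}\label{weights}
1 \leq w_i \leq 1 + \gamma + \Lambda^{-3} \leq 1 + 2\gamma \quad \text{for all } i.
\end{equation}

\paragraph{Step 3: good allocations give best pairs whose points form a tight set.}
Let $A$ be good and $z = z(A) = (x,y)$. In case (ii) of (E5), we would have
\[
W(A^z) - W(A) \geq 2(n-1) - (2n-3)(1+2\gamma) > \tfrac12 .
\]
In case (iii) this difference would be at least $5n^2 - 4n(n-1)$. Both contradict (\ref{regret}), so case (i) holds. The pair $z$ is best, since a higher score at $x$ would increase $W$ by at least $n$.

Let $\Psi(x) = \sum_i w_i \varphi(x_i)$. The score contributes between $0$ and $2nB$ to $W(A^z)$. So (\ref{regret}) gives
\begin{equation}\label{psi}
\Psi(x) < \Psi(\bar{x}) + D \quad \text{for all } \bar{x} \in \Delta(n,N).
\end{equation}
Suppose that $x$ and $x'$ come from good allocations and that $x_i \geq x'_i + 2$. Choose $j$ with $x'_j \geq x_j + 1$. Move one unit from $i$ to $j$ in $x$, and one unit from $j$ to $i$ in $x'$. Since $\varphi(t+1) - \varphi(t) = D(R + 2t + 1)$, this lowers $\Psi(x) + \Psi(x')$ by
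\[
2Dw_i(x_i - x'_i - 1) + 2Dw_j(x'_j - x_j - 1) \geq 2D .
\]
That contradicts (\ref{psi}), so the points form a tight set.

\paragraph{Step 4: transfers go from light agents to heavy agents.}
Cut $[1,1+\gamma]$ into $n$ intervals of equal length. One main agent has weight $1$, so one of the open intervals, say $(\alpha, \alpha + \gamma/n)$, contains no weight of a main agent. Call $i$ \emph{light} if $w_i \leq \alpha$, and \emph{heavy} otherwise.

Let $x$ come from a good allocation. If $x_i > 0$ for a heavy $i$, then moving one unit from $i$ to an agent of weight $1$ lowers $\Psi$ by at least
\[
(1 + \gamma/n)DR - D(R + 2N - 1) = D,
\]
contrary to (\ref{psi}). By the promise of SCORED-SPERNER, the colour of a good allocation is therefore always a light agent.

Now integrate (\ref{coarse}) over the event that some excess is nonzero. This gives
\begin{equation}\label{net}
\sum_i w_i(Q_i - P_i) \leq \eta + 2nC\mu \leq \tfrac12 \Lambda^{-2}.
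\end{equation}
Together with (\ref{loss}) and $P \leq \Lambda/10$, we obtain
\[
\sum_i (w_i - 1)Q_i + \sum_i (1 + \gamma + \Lambda^{-3} - w_i)P_i \leq \tfrac12 \Lambda^{-2} + \Lambda^{-3}P \leq \Lambda^{-2}.
\]
All terms on the left are nonnegative by (\ref{weights}). The coefficient of $Q_i$ is at least $\gamma/n$ for heavy $i$, and so is the coefficient of $P_i$ for light $i$. Hence
\begin{equation}\label{direction}
\sum_{i \text{ light}} P_i + \sum_{i \text{ heavy}} Q_i \leq \frac{n}{\gamma}\Lambda^{-2} \leq \Lambda^{-1}.
\end{equation}

\paragraph{Step 5: every colour occurs.}
Suppose that no good allocation has colour $h$. If there is a heavy agent, let $S$ be the set of light agents. Otherwise let $S$ contain all main agents except $h$. In the second case (\ref{direction}) gives $P \leq 1/\Lambda$, and then (\ref{net}) gives $Q \leq 3/\Lambda$. So in both cases $S$ is a proper subset of the main agents, it contains the colour of every good allocation, and
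\[
\sum_{i \in S} P_i + \sum_{i \notin S} Q_i \leq \frac{4}{\Lambda} \leq \frac14 .
\]
After cancellation, the sum $\sum_{i \in S}(m_{i+1} - m_i)$ has terms $+m_j$ only for $j \notin S$ and terms $-m_j$ only for $j \in S$. It is therefore at least $-1/4$.

Consider the total envy $\sum_{i \in S} e_{i,i+1}(A)$. For good $A$ all excesses are $0$, and the total envy equals $(2n-3) - 2(|S|-1) \geq 1$. For any other $A$ it is at least $\sum_{i \in S} H(g(s_{i+1}) - g(s_i)) - 2nC$. Its expectation is thus at least
\[
(1 - \nu) - \tfrac14 - 2nC\nu > \tfrac12 > n\eta .
\]
So some expected envy exceeds $\eta$, a contradiction.
\end{proof}

\subsection{The settings with three agents}

\begin{lemma}\label{lem:three}
If $n = 3$, one can compute in polynomial time an encoding with $r = 0$ in which $\mathcal{A}$ contains all allocations. The utility functions can be chosen budget-additive with a common cap, or monotone, submodular and 2-additive.
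\end{lemma}

\begin{proof}
Build a circuit of NAND gates that reads $z$ and checks that $x \in \Delta(3,N)$. Let it also compute the binary digits of all $x_i$, all $x_i^2$ and $b(z)$, and a bit for each statement $\chi(z) = i$. A gate with inputs $v,v'$ and output $v''$ is correct iff $v + v' + 2v'' + t = 3$ for some value of a new variable $t \in \{0,1\}$. One more equation says that the check succeeds. We obtain a system of linear equations whose $0/1$ solutions correspond to the pairs $z$. On these solutions, $f_i$ and $\varepsilon_i$ are affine functions of the variables with integer coefficients.

The resources are three \emph{coins}, three \emph{anchors}, and six resources $o_v^{jk}$ for each variable $v$, where $j \neq k$ range over $\{1,2,3\}$. The resource $o_v^{jk}$ is meant to lie in bundle $j$ if $v = 1$ and in bundle $k$ if $v = 0$. Each resource $o$ gets a positive \emph{size} $a(o)$, which we specify by its decimal digits. The table shows the nonzero digits of the resources other than the anchors, and a target for each of three bundles.

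\begin{center}
\begin{tabular}{l|l|l}
digit position & nonzero digits & targets for bundles $1,2,3$ \\ \hline
the units & $1$ for each coin & $1,\ 1,\ 1$ \\
one for each $v$ and $\{j,k\}$ & $1$ for $o_v^{jk}$ and $o_v^{kj}$ & $1$ for $j$ and $k$, $0$ for the third \\
one for each $v$ & $1$ for $o_v^{12}$, $o_v^{23}$ and $o_v^{31}$ & $1,\ 1,\ 1$ \\
one for each equation $\sum_v \alpha_v v = \beta$ & $\alpha_v$ for $o_v^{12}$ & $\beta,\ \sum_v \alpha_v - \beta,\ 0$
\end{tabular}
\end{center}

All targets lie between $0$ and $3$. In each of these positions, the digit of anchor $j$ is $3$ minus the target for bundle $j$. In one further position each anchor has digit $3$ and all other resources have digit $0$. The digits in every position add up to $9$. So there are no carries, and the total size is $3T$ with $T = 33\cdots3$.

Consider three disjoint bundles of size $T$. Each contains one anchor, and we number the bundles by their anchors. Then all targets are met. By the second row of the table, $o_v^{jk}$ and $o_v^{kj}$ are split between bundles $j$ and $k$. By the third row, $o_v^{12}, o_v^{23}, o_v^{31}$ lie in bundles $1,2,3$ or in bundles $2,3,1$, in this order. So all six resources of $v$ are placed as intended for one value of $v$. By the last row these values solve the equations. Conversely, every solution gives such a partition. Up to exchanging coins, the partitions into three bundles of size $T$ thus correspond to the pairs $z$. We write them as $S_1(z), S_2(z), S_3(z)$.

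Put $\gamma = 1/(24T)$. The sizes do not depend on $\gamma$, so this is not circular. For each agent $i$ define three affine functions with sum zero:
\[
c_{i,i} = f_i, \qquad c_{i,i+1} = f_i + \varepsilon_i, \qquad c_{i,i+2} = -2f_i - \varepsilon_i .
\]
We realize them by an additive function $c_i$ on the resources. Let $c_i(o_v^{12})$ be the coefficient of $v$ in $c_{i,1}$, and let $c_i(o_v^{32})$ be its coefficient in $c_{i,3}$. Anchors $1$ and $3$ get the constant terms of these two functions. All other resources get $0$, except that anchor $2$ gets the value that makes $c_i(\mathcal{O}) = 0$. Then $c_i(S_j(z)) = c_{i,j}(z)$ for $j = 1$ and $j = 3$, and hence also for $j = 2$. Let $C = \max_i \sum_o |c_i(o)|$. The excess of agent $j$ is $a(A_j) - T$, which lies in $[-T,2T]$.

\begin{itemize}
\item In the budget-additive case, take $g(s) = \min\{1, (1+\gamma)s\}$, $u_0 = H(1+\gamma)T$ and
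\[
u_i(S) = \min\{u_0 + H,\ H(1+\gamma)a(S) + c_i(S)\}.
\]
Every resource has a positive coefficient, because $H > C$.
\item In the 2-additive case, take $g(s) = s - \gamma s(s-1)/2$, $u_0 = -Hg(-T)$ and
\[
u_i(S) = u_0 + Hg(a(S) - T) + c_i(S).
\]
This function is 2-additive. It is submodular because the coefficient of $\{o,o'\}$ is $-H\gamma a(o)a(o') < 0$. It is monotone because $g(s+1) - g(s) = 1 - \gamma s \geq 1/2$ for $s \leq 2T$, and $H \geq 2C$.
\end{itemize}

In both cases the utilities are integers with polynomially many bits, and (E1) and (E2) hold. Condition (E3) is vacuous. A bundle $S$ of size $T$ has utility exactly $u_0 + c_i(S)$. For (E4) let $A^z_i = S_i(z)$, and obtain the other allocations by moving one coin.

For (E5), a regular allocation hands out the bundles $S_j(z)$ of some pair $z$. If every $i$ gets $S_i(z)$, we are in case (i). If every $i$ gets $S_{i+1}(z)$, we are in case (ii). Otherwise some $i$ gets $S_{i+2}(z)$, and we are in case (iii) because $c_{i,i+2} < 0$.
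\end{proof}

\subsection{The setting with demands of size at most two}

\begin{lemma}\label{lem:pairs}
If $n$, $N$ and $B$ are polynomially bounded, one can compute in polynomial time an encoding with $\max$-utility functions and demands of size at most two, in which $V$ is polynomially bounded and $1/V \leq \eta$. Its family $\mathcal{A}$ consists of the allocations in which every agent gets one of his demands or nothing.
\end{lemma}

The variables are represented by the ring gadget from the reduction to three-dimensional matching \cite{GJ}. The idea of holding an agent at a given utility through his envy for someone else's resource is taken from \cite{dK}.

\begin{proof}
The \emph{$j$-th state} of a pair $z$ is $\theta_j(z) = (x_{j-1}, x_j, \chi(z), b(z))$. There are polynomially many possible states, and each of $\theta_i(z)$ and $\theta_{i+1}(z)$ determines $f_i(z)$ and $\varepsilon_i(z)$. By the usual translation of circuits, construct a CNF formula whose satisfying assignments correspond to the pairs $z$. Let it have, for each $j$ and each state $\theta$, a variable $v_{j,\theta}$ that is true iff $\theta_j(z) = \theta$. Number its clauses $1,\ldots,k-1$, where $k \geq 2$. Put $\gamma = 1/(8n)$ and $C = 5n^2 + \varphi(N) + B + 2n$.

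\begin{itemize}
\item The resources are $n$ \emph{houses} and, for each variable $v$ and each $t \in \mathbb{Z}_k$, three resources $o^{\mathsf{ring}}_{v,t}$, $o_{v,t}$ and $o_{\neg v,t}$. For $v = v_{j,\theta}$ we call $o_{v,0}$ a \emph{state resource} and denote it by $o[j,\theta]$.
\item For each $v$ and $t$, an auxiliary agent demands $\{o^{\mathsf{ring}}_{v,t}, o_{\neg v,t}\}$ and $\{o^{\mathsf{ring}}_{v,t+1}, o_{v,t}\}$. For each clause $t$, an auxiliary agent demands $\{o_{l,t}\}$ for every literal $l$ in that clause. Every auxiliary agent also demands every single house. All these demands have value $1$.
\item Let $u_0 = H(1+\gamma)$. Main agent $i$ demands any one house at value $u_0$, and any two houses at value $u_0 + H$. For every state $\theta$, he demands any house together with $o[i,\theta]$ at value $u_0 + f_i$, and any house together with $o[i+1,\theta]$ at value $u_0 + f_i + \varepsilon_i$. Here $f_i$ and $\varepsilon_i$ are computed from $\theta$.
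\end{itemize}

The largest value is $V = u_0 + H$. It is polynomially bounded, and $1/V \leq \eta$. The excess of a main agent is his number of houses minus one. On $\mathcal{A}$ it lies in $\{-1,0,1\}$, where $g$ is determined by (E1). Conditions (E2) and (E3) can be read off from the demands.

To construct $A^z$, give the agents of a true variable their first demand, and those of a false variable their second. This leaves the resources $o_{l,t}$ of the true literals $l$. Each clause agent takes one of these, and main agent $i$ takes a house and $o[i,\theta_i(z)]$. For the second part of (E4), replace the bundle of $i$ by his own house and that of $j$, and give $j$ nothing.

For (E5), let $A$ be regular. The main agents hold all houses, so each auxiliary agent holds one of his other demands. If the agent for $(v,t)$ holds his second demand, then so must the agent for $(v,t+1)$. Hence all agents of $v$ make the same choice. This defines a truth assignment, and the variable agents hold the resources of all false literals. The clause agents show that the assignment is satisfying, so it corresponds to a pair $z$.

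The only state resources left for the main agents are the $n$ resources $o[j,\theta_j(z)]$, and agent $i$ can only hold the one with $j = i$ or the one with $j = i+1$. If some main agent holds none, we are in case (iii). Otherwise either $j = i$ for all agents or $j = i+1$ for all agents. These are cases (i) and (ii).
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:main}]
Let $I$ be an instance of a problem in $\PPADNP$. For the first two cases, apply lemma \ref{lem:sperner}(a) and lemma \ref{lem:three}. For the third, apply lemma \ref{lem:sperner}(b) and lemma \ref{lem:pairs}, repeating clauses if necessary so that there are at least $|I|$ agents.

Suppose that we are given an $\eta$-EEF lottery for the resulting setting. In the third case, replace each bundle by a most valuable demand of its owner that it contains, or by the empty set if there is none. This keeps everyone's utility and increases no envy. So in all cases we have an $\eta$-EEF lottery on $\mathcal{A}$. Compute $\out(z(A))$ for its regular allocations. By lemmas \ref{lem:key} and \ref{lem:sperner}, one value has probability greater than $1/2$, and this value solves $I$. All these steps take polynomial time and use no oracle.
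\end{proof}

\end{document}
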